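# When Small Experiments Suffice: A Dichotomy for Causal Models with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing one variable at a time identifies linear and noisy-OR causal models despite arbitrary latent confounding, but it does not identify causal models in general. We determine where the boundary lies. Fix a family of channels through which a confounded disturbance may act on an observed variable, and let the observed causes choose among these channels arbitrarily. If the family satisfies one algebraic condition, the *quadrangle condition*, then passive observation and single-variable experiments determine the acyclic graph and the outcome of every joint experiment. If it does not, and the state spaces are finite or some channel is deterministic, then each experiment on $n-1$ of the $n$ variables is indispensable. We show that finite-state families of maximal dimension satisfying the condition come from affine Lie groups. In particular, noisy-OR and noisy-AND are the only nontrivial connected smooth binary families that satisfy it and contain the noiseless channel. Finally, we prove that noisy-OR models with *feedback* are identified under exactly the condition on experiments known from the linear case.

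## 1 INTRODUCTION

A main reason for building a causal model is to predict the result of actions that have never been tried. A biologist can perturb genes one at a time, but would like to know what happens when many are perturbed together. When all common causes are measured, such predictions follow from the causal graph and its conditional distributions. When some are hidden, even a complete set of single-variable experiments can mislead.

As an example, let $X_1=E_1$ and $X_2=E_2$ be independent fair coins. Let the hidden bit $E_3$ equal 1 with probability $0.9$ if $E_1=E_2=0$, and with probability $0.5$ otherwise. Compare the two mechanisms

$$X_3:=E_3\qquad\text{and}\qquad X_3:=E_3\ \mathrm{XOR}\ (X_1\wedge X_2).$$

They differ only when $X_1=X_2=1$. If either of these values arose naturally, then $E_3$ is a fair coin, and flipping it is invisible. So the models agree under passive observation and in all single-variable experiments. Yet if we set both variables to 1, the probability of $X_3=1$ is $0.6$ in the first model and $0.4$ in the second. Eberhardt (2013) discusses this kind of underdetermination. The graphical theory of Lee et al. (2019) describes what can be inferred when the mechanisms are unrestricted.

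Some restrictions on the mechanisms remove the problem. A set of experiments satisfies the *pair condition* if, for all $i\ne j$, one of them randomizes $X_i$ but not $X_j$. The $n$ single-variable experiments qualify, and so do $2\lceil\log_2n\rceil$ experiments defined by the binary digits of the indices. The pair condition identifies linear models, with or without cycles (Hyttinen et al., 2012). Hyttinen et al. (2011) proved by a different method that it also identifies acyclic noisy-OR models, and they left interacting causes and feedback open. Saengkyongam and Silva (2020) identified joint effects in nonlinear models with additive Gaussian disturbances, leaving non-Gaussian and discrete variables open. Kekić et al. (2025) did so for additive outcome mechanisms with a separate confounder for each treatment, and asked in general which restrictions make such inference possible.

We answer this question for model classes that restrict how the disturbance acts, while leaving the interactions among observed causes and the pattern of confounding free. Additive noise, post-nonlinear, location-scale and generalized linear models with an arbitrary predictor are all classes of this kind. There turn out to be only two cases: either single-variable experiments suffice, or one must randomize all but one of the variables.

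Several ingredients have precedents. Our criterion has the form of Malcev's (1937) necessary condition for embedding a semigroup in a group. For quasigroups it is the quadrangle or Reidemeister condition, which classically forces a group structure (Aczél, 1965). The backward induction in Section 3 is modeled on the successive removal of treatment effects in structural nested models (Robins, 1994). The difference is that here each step draws on a different experiment, and no data set need be sequentially randomized. Monotone mechanisms and transformation groups have been used to identify counterfactuals in other settings by Nasr-Esfahany et al. (2023) and Dance and Bloem-Reddy (2024).

Section 2 defines the models and the criterion. Section 3 proves that the criterion is sufficient, which settles the case of noisy-OR models with interactions of any order and removes the Gaussian assumption for additive noise. Section 4 proves the converse. Section 5 classifies finite-state families and shows in what sense noisy-OR is unique. Section 6 treats feedback.

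## 2 CAUSAL MODELS WITH LATENT CONFOUNDING

Let $V=\{1,\dots,n\}$, and write $X_a^b=(X_a,\dots,X_b)$. The observed variables $X_j$ take values in a standard Borel space $\mathcal X$, and the disturbances $E_j$ in a standard Borel space $\mathcal E$. These carry reference probability measures $\lambda$ and $\rho$, where $\lambda$ is not a point mass. We use the uniform measure on a finite space and the standard normal measure on $\mathbb R$.

A distribution is *positive* if it has the same null sets as the corresponding product of reference measures. Let $\mathcal P$ be the set of positive distributions on $\mathcal E$. For finite spaces, positive means that every state has nonzero probability, and "almost every" (a.e.) can be read as "every".

A *channel* is a Markov kernel $K$ from $\mathcal E$ to $\mathcal X$ such that $K\rho$ is positive. Here $K\mu=\int K(\cdot\mid e)\,\mu(de)$. We identify channels that agree for a.e. $e$, or equivalently that agree on every $\mu\in\mathcal P$. A modeling assumption is a family $\mathcal K$ of channels. For instance, additive noise is the family of shifts $e\mapsto e+t$.

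**Definition 1** *A $\mathcal K$-model consists of a causal order on $V$, a positive joint distribution of $E_1^n$, and a mechanism for each variable. With the variables indexed in causal order, the mechanism of $X_j$ is any map $x_1^{j-1}\mapsto K_j(x_1^{j-1})\in\mathcal K$, jointly measurable in $x_1^{j-1}$ and $e$. A predecessor $X_i$ is a parent of $X_j$ unless $K_j$ agrees a.e. with a mechanism that does not depend on $x_i$.*

As in Hyttinen et al. (2011), confounding is represented by dependence among the disturbances.

An *experiment* is a set $I\subseteq V$, and $I=\emptyset$ is passive observation. First $E_1^n$ is drawn. The observed variables are then generated in causal order, each with fresh randomness:

$$X_j\sim\lambda\quad(j\in I),\qquad\qquad X_j\sim K_j(X_1^{j-1})(\cdot\mid E_j)\quad(j\notin I).$$

We write $P(\,\cdot\parallel X_I)$ for the resulting distribution. Two models *agree on $I$* if they have the same $P(X_1^n\parallel X_I)$. This is the same as having equal responses to setting $X_I=x_I$, for a.e. $x_I$.

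In every experiment, $(X_1^l,E_{l+1}^n)$ has a positive distribution. To see this, replace the distribution of $E_1^n$ by $\rho^n$, which changes no null sets. Given its predecessors, each $X_j$ then has a positive distribution and is independent of $E_{j+1}^n$. It follows that the conditional distribution of $E_j$ given any of the predecessors of $X_j$ lies in $\mathcal P$ almost surely.

Two channels can produce the same output if they receive different inputs. We record all the ways in which this happens in the set

$$R(K,L)=\{(\mu,\nu)\in\mathcal P^2:\ K\mu=L\nu\}.$$

**Definition 2** *The family $\mathcal K$ satisfies the* quadrangle condition *if, for all $K,L,K',L'\in\mathcal K$ and $\mu,\nu,\mu',\nu'\in\mathcal P$,*

$$K\mu=L\nu,\quad K'\mu=L'\nu,\quad K\mu'=L\nu'\quad\Longrightarrow\quad K'\mu'=L'\nu'.\tag{1}$$

*Equivalently, any two of the sets $R(K,L)$ are either equal or disjoint.*

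The condition involves neither a graph nor the number of variables. It implies a cancellation law:

$$K\mu=L\mu\ \text{ for some }\mu\in\mathcal P\quad\Longrightarrow\quad K=L.\tag{2}$$

Indeed, in this case $R(K,L)$ meets $R(K,K)$, so it contains $(\nu,\nu)$ for every $\nu\in\mathcal P$.

## 3 IDENTIFIABILITY

Assume that $\mathcal K$ satisfies the quadrangle condition. Let $\mathcal I$ be a set of experiments that contains $\emptyset$ and satisfies the pair condition. Let $M$ and $M'$ be $\mathcal K$-models, with mechanisms $K_j$ and $L_j$, that agree on every $I\in\mathcal I$. We show in three steps that they agree on all experiments. We first give them a common causal order, then compare their mechanisms one variable at a time, and finally pass to joint distributions.

**Step 1.** Let $X_v$ be last in the order of $M$. In any experiment of $\mathcal I$ that contains $v$, the variable $X_v$ is independent of all the other observed variables under $M$, and hence also under $M'$.

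We go through the successors $X_j$ of $X_v$ in the order of $M'$ and remove $x_v$ from their mechanisms. Suppose this has been done for those preceding $X_j$. Let $Z$ collect the predecessors of $X_j$ in $M'$ other than $X_v$, and choose $I\in\mathcal I$ with $v\in I$ and $j\notin I$.

In this experiment $X_v$ is independent of $(Z,E_j)$ under $M'$. The conditional distribution of $X_j$ given $(Z,X_v)=(z,t)$ is therefore $L_j(z,t)\nu(z)$, where $\nu(z)\in\mathcal P$ is the conditional distribution of $E_j$ given $Z=z$. Since $X_v$ is also independent of $(Z,X_j)$, this distribution is a.e. a function of $z$ alone. By Fubini's theorem there is a $t_0$ with

$$L_j(z,t)\nu(z)=L_j(z,t_0)\nu(z)\qquad\text{for a.e. }(z,t).$$

By (2) we may replace $L_j(z,t)$ with $L_j(z,t_0)$ without affecting any experiment.

Now $X_v$ can be moved to the end of the order of $M'$. Deleting it leaves two $\mathcal K$-models that agree on the experiments $I\setminus\{v\}$, and these satisfy the pair condition on $V\setminus\{v\}$. By induction we may assume that both models have the order $1,\dots,n$.

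**Step 2.** Fix $j$, and write $x=x_1^{j-1}$ and $R(x)=R(K_j(x),L_j(x))$. We show that $R(x)$ does not depend on $x$. For $I\in\mathcal I$ with $j\notin I$, and for $0\le l<j$, consider the pair of conditional distributions of the disturbance in the two models,

$$w_l^I(x_1^l)=\big(P(E_j\mid x_1^l\parallel X_I),\ P'(E_j\mid x_1^l\parallel X_I)\big).$$

We prove by downward induction on $l$ that

$$w_l^I(x_1^l)\in R(x)\qquad\text{for all such $I$ and a.e. }x.\tag{3}$$

For $l=j-1$, this says that the models give $X_j$ the same conditional distribution given its predecessors. That holds because they agree on $I$.

Assume (3) for some $l\ge1$, and choose $I^*\in\mathcal I$ with $l\in I^*$ and $j\notin I^*$. In this experiment $X_l$ is independent of $(X_1^{l-1},E_j)$, so

$$w_l^{I^*}(x_1^l)=w_{l-1}^{I^*}(x_1^{l-1}).$$

Fix $x_1^{l-1}$ outside a null set. For a.e. continuation $x_l^{j-1}$, the set $R(x)$ contains the point $w_{l-1}^{I^*}(x_1^{l-1})$. By the quadrangle condition, all these sets are one and the same set $\bar R$.

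Now let $I\in\mathcal I$ be any experiment with $j\notin I$. By (3), $w_l^I(x_1^{l-1},t)\in\bar R$ for a.e. $t$. Moreover,

$$w_{l-1}^I(x_1^{l-1})=\int w_l^I(x_1^{l-1},t)\ P(X_l\in dt\mid x_1^{l-1}\parallel X_I).$$

The mixing distribution is the same in both coordinates, because the models agree on $I$, and it is absolutely continuous with respect to $\lambda$. Since $\bar R$ is defined by a linear equation, the mixture lies in $\bar R$. This proves (3) for $l-1$.

At $l=0$ we find that almost every $R(x)$ contains the pair $(\mu_j,\nu_j)$ of marginal distributions of $E_j$. Hence there is a single set $R_j$ with

$$R(K_j(x),L_j(x))=R_j\qquad\text{for a.e. }x.\tag{4}$$

In particular $K_j(x)\mu_j=L_j(x)\nu_j$. By (2), for $x$ and $\tilde x$ outside a null set, $K_j(x)=K_j(\tilde x)$ holds if and only if $L_j(x)=L_j(\tilde x)$. So $X_j$ has the same parents in both models.

**Step 3.** We connect an arbitrary experiment $I\subseteq V$ to passive observation through a chain of artificial distributions. For each $j$, draw an independent dummy input $Z_j\sim\lambda^{j-1}$. Let $Y_j$ be the output of the $j$th mechanism with input $Z_j$, the true disturbance $E_j$, and fresh randomness. Let $H(I,l)$ be the statement that

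$$\big(X_1^l,\ (Z_j,Y_j)_{j>l}\big)$$

has the same distribution in both models, when $X_1^l$ is generated as in experiment $I$. Thus $H(I,n)$ says that the models agree on $I$, while $H(I,0)$ does not depend on $I$.

Fix $l\ge1$ and put $W=(X_1^{l-1},(Z_j,Y_j)_{j>l})$. Let $\mu(W)$ and $\nu(W)$ be the conditional distributions of $E_l$ given $W$ in the two models. They lie in $\mathcal P$ almost surely, by the argument of Section 2.

Suppose $l\notin I$. Then $H(I,l)$ says that $W$ has a common distribution in the two models and that, almost surely,

$$K_l(X_1^{l-1})\mu(W)=L_l(X_1^{l-1})\nu(W).$$

The statement $H(I,l-1)$ says the same with $Z_l$ as the argument of $K_l$ and $L_l$. Both $X_1^{l-1}$ and $Z_l$ almost surely avoid the exceptional set in (4). So in both cases the equation is equivalent to $(\mu(W),\nu(W))\in R_l$, and therefore

$$H(I,l)\iff H(I,l-1)\qquad(l\notin I).$$

If $l\in I$, then $X_l$ is a draw from $\lambda$ independent of $W$, so $H(I,l-1)$ implies $H(I,l)$.

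We are given $H(\emptyset,n)$. We descend to $H(\emptyset,0)$, which is $H(I,0)$, and then ascend to $H(I,n)$. This completes the proof of the following theorem.

**Theorem 1** *Let $\mathcal K$ satisfy the quadrangle condition. Then passive observation, together with any set of experiments satisfying the pair condition, determines the directed graph of a $\mathcal K$-model and its distribution in every experiment.*

No faithfulness or genericity assumption was used. The proof never compares channels of different variables, so each variable may have its own state spaces and its own family. The theorem thus covers any combination of the following four types.

**Noisy-OR with arbitrary interactions.** Let $X_j:=E_j\vee N_j$, where the private bit $N_j$ equals 0 with an arbitrary probability $q_j(x_1^{j-1})\in(0,1]$. The channel $K_q$ satisfies $(K_q\mu)(0)=q\mu(0)$, so

$$R(K_q,K_r)=\{(\mu,\nu):\ \nu(0)/\mu(0)=q/r\}.$$

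These sets are equal or disjoint. By (4), each $q_j$ is identified up to a constant factor. Such a factor can be absorbed into $E_j$, so we normalize $\max q_j=1$. Choosing maximizing inputs in Step 3 gives $Y_j=E_j$ for all $j$, which identifies $P(E_1^n)$ as well.

For positive disturbance distributions, this contains the theorem of Hyttinen et al. (2011) and its extension to negative causes. It also shows that a full table of $2^d$ entries for a variable with $d$ parents needs no more experiments than $d$ link probabilities do.

**Noisy-MAX.** On $\{0,\dots,k-1\}$, let $X_j:=\max(E_j,N_j)$. The distribution of $N_j$ may depend arbitrarily on the parents, provided $P(N_j=0)>0$. Distribution functions multiply, so $R(K,L)$ is given by $F_\nu/F_\mu=F_K/F_L$, where $F_K$ and $F_L$ are the two distribution functions of $N_j$. These sets are equal or disjoint.

**Monotone continuous mechanisms.** Let $X_j:=f_j(X_1^{j-1},E_j)$, where each $f_j(x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. For two such maps $g$ and $h$, the set $R(g,h)$ is given by $F_\nu^{-1}\circ F_\mu=h^{-1}\circ g$, so the condition holds. Thus the conclusion of Saengkyongam and Silva (2020) needs neither additivity nor Gaussianity. Any positive joint density of the disturbances will do.

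**Additive confounding with parent-dependent noise.** Let $X_j:=E_j+N_j$ on $\mathbb R$. The distribution of the private term $N_j$ may depend arbitrarily on the parents, provided its moment generating function is finite near zero. Its characteristic function $\varphi_K$ is then real analytic, and $R(K,L)$ is given by $\varphi_K\hat\mu=\varphi_L\hat\nu$.

If $R(K,L)$ meets $R(K',L')$, then $\varphi_K\varphi_{L'}=\varphi_{K'}\varphi_L$ near zero, and hence everywhere. The two defining equations are then equivalent off the discrete zero set of these four functions. By continuity they define the same set.

## 4 UNDERDETERMINATION

One might expect a family that narrowly violates the quadrangle condition to require only somewhat larger experiments. We now show that any violation is as bad as possible.

Call $\mathcal K$ *regular* if $\mathcal X$ and $\mathcal E$ are finite, or if $\mathcal K$ contains a deterministic channel. All the families above are regular. Let $\mathcal K$ be regular, and suppose that $K,L,K',L',\mu,\nu,\mu',\nu'$ violate (1). Put $\mu_t=(1-t)\mu+t\mu'$ and $\nu_t=(1-t)\nu+t\nu'$. For all real $t$,

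$$K\mu_t=L\nu_t,\qquad K'\mu_t-L'\nu_t=t\Delta,\qquad\text{where }\Delta=K'\mu'-L'\nu'\ne0.\tag{5}$$

We will arrange that $t$ averages to zero whenever the primed channels are used, unless all the parents are randomized.

**Step 1.** We find a channel $K_0\in\mathcal K$, a set $S\subseteq\mathcal X$ with $\lambda(S)>0$, and a bounded function $\phi$ on $\mathcal E$ such that, for $E\sim\rho$ and $X\sim K_0(\cdot\mid E)$,

$$\mathbb E[\phi(E)]>0,\qquad\mathbb E[\phi(E)\mid X=x]=0\quad\text{for }x\in S.\tag{6}$$

If $\mathcal K$ contains a deterministic channel $e\mapsto f(e)$, take it as $K_0$. Choose any $S$ with $0<\lambda(S)<1$, and let $\phi$ be the indicator of $f(e)\notin S$.

Otherwise the spaces are finite. Some channel $K_0$ depends on $e$, since otherwise every set $R(\cdot,\cdot)$ would be empty or all of $\mathcal P^2$. Choose $a$ such that $p(e)=K_0(a\mid e)$ is not constant, and put

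$$S=\{a\},\qquad\phi=1-\frac{\int p\,d\rho}{\int p^2\,d\rho}\;p.$$

Then $\int\phi p\,d\rho=0$, and $\int\phi\,d\rho>0$ by the strict Cauchy–Schwarz inequality.

**Step 2.** We define two models. In both, $E_1,\dots,E_{n-1}$ are independent with distribution $\rho$, and $X_1,\dots,X_{n-1}$ have no parents and use the channel $K_0$. Put

$$T=\varepsilon\prod_{i<n}\phi(E_i).$$

Given $E_1^{n-1}$, the disturbance $E_n$ has distribution $\mu_T$ in $M$ and $\nu_T$ in $M'$. For small $\varepsilon>0$ these are positive distributions. In the deterministic case this holds because $0\le T\le1$, and in the finite case because $\mathcal P$ is relatively open.

In $M$, the variable $X_n$ uses $K'$ if $x_1^{n-1}\in S^{n-1}$, and $K$ otherwise. In $M'$ it uses $L'$ and $L$ in the same way.

**Step 3.** The models clearly agree on every experiment containing $n$. Let $n\notin I$. The pairs $(E_i,X_i)$ with $i<n$ are independent, and have the same distribution in both models. Given $X_1^{n-1}=x$, the distributions of $E_n$ are therefore $\mu_{\tau(x)}$ and $\nu_{\tau(x)}$, where

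$$\tau(x)=\varepsilon\,\Big(\int\phi\,d\rho\Big)^{|I|}\prod_{i<n,\ i\notin I}\mathbb E[\phi(E_i)\mid X_i=x_i].$$

By (5), the two conditional distributions of $X_n$ are equal off $S^{n-1}$, and differ by $\tau(x)\Delta$ on $S^{n-1}$.

If some $i<n$ is not randomized, then $\tau$ vanishes on $S^{n-1}$ by (6), and the models agree. If $I=\{1,\dots,n-1\}$, then $\tau$ is a positive constant and $S^{n-1}$ has positive probability, so they disagree. Relabeling the variables and using Theorem 1, we obtain our main result.

**Theorem 2** *Let $\mathcal K$ be regular and let $n\ge2$. Exactly one of the following holds.*

*(a) $\mathcal K$ satisfies the quadrangle condition. Passive observation and any set of experiments satisfying the pair condition then determine all experiments.*

*(b) $\mathcal K$ violates the quadrangle condition. For every $j$ there are then two $\mathcal K$-models that disagree on the experiment $V\setminus\{j\}$ and agree on all the other $2^n-1$ experiments.*

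So the number of variables that must be randomized simultaneously is either at most 1 or exactly $n-1$.

## 5 CLASSIFICATION

Theorem 2 turns the search for identifiable model classes into an algebraic problem. Let $\mathcal X$ have $k$ states and let $\mathcal E$ be finite, so that channels are column-stochastic matrices. We call $\mathcal K$ *smooth* if it is a connected smooth embedded manifold of matrices, possibly with boundary.

Let $\mathcal K$ be smooth, satisfy the quadrangle condition, and contain a channel $K_0$ of rank $k$. The rank assumption says that confounding can move the distribution of the variable in every direction. Let $\mathrm{Aff}$ be the group of invertible $k\times k$ matrices with column sums 1. It is the affine group of the hyperplane $\Pi=\{u:\sum_iu_i=1\}$. The set $U=K_0\mathcal P$ is open in $\Pi$.

**Step 1.** All channels in $\mathcal K$ have the same null space. Indeed, if $Kv=0$, then the entries of $v$ sum to zero, and $(\rho+\varepsilon v,\rho)\in R(K,K)$ for small $\varepsilon$. The sets $R(K,K)$ and $R(L,L)$ share the point $(\rho,\rho)$, so they are equal, and $Lv=0$.

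Hence $\mathcal K=\mathcal AK_0$ for a connected manifold $\mathcal A\subseteq\mathrm{Aff}$ containing the identity. For $g,h\in\mathcal A$,

$$R(gK_0,hK_0)=\{(\mu,\nu):\ K_0\nu=h^{-1}g\,K_0\mu\}.$$

If this set is nonempty, it determines $h^{-1}g$ on a nonempty open subset of $\Pi$, and so determines $h^{-1}g$. For families of the form $\mathcal AK_0$, the quadrangle condition is therefore equivalent to

$$a,b\in\mathcal A^{-1}\mathcal A,\quad u\in U,\quad au=bu\in U\quad\Longrightarrow\quad a=b.\tag{7}$$

**Step 2.** Fix $u\in U$. By (2), the continuous map $g\mapsto gu$ is injective on $\mathcal A$. Invariance of domain gives $\dim\mathcal A\le k-1$. Suppose that equality holds, so that the observed causes can also move the distribution in every direction.

Let $g_0$ be an interior point of $\mathcal A$, and put $\mathcal G=g_0^{-1}\mathcal A$. By invariance of domain, $\mathcal Gu$ contains a neighborhood of $u$. For $g,h\in\mathcal G$ near the identity, there is thus an $a\in\mathcal G$ with $h^{-1}gu=au\in U$. Both $a$ and $h^{-1}g$ belong to $\mathcal A^{-1}\mathcal A$, so (7) gives $h^{-1}g=a\in\mathcal G$. Differentiating in $g$ at $g=h$ shows that the tangent spaces satisfy

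$$h^{-1}T_h\mathcal G=T_{\mathrm{id}}\mathcal G.$$

So the space $g^{-1}T_g\mathcal A$ is locally constant on the interior of $\mathcal A$. By connectedness and continuity, it equals a single space $\mathfrak g$ on all of $\mathcal A$.

The left-invariant vector fields given by $\mathfrak g$ are tangent to $\mathcal A$, and hence so are their brackets. Thus $\mathfrak g$ is a Lie algebra. By the Frobenius theorem, the connected integral manifold $\mathcal A$ lies in the leaf through the identity, which is the connected Lie subgroup $G$ with Lie algebra $\mathfrak g$. The interior of $\mathcal A$ is open in $G$, and $g\mapsto gu$ is injective there. So the stabilizer of $u$ in $G$ is discrete.

**Step 3.** Conversely, let $G\subseteq\mathrm{Aff}$ be a connected Lie subgroup of dimension $k-1$ with a discrete stabilizer at some positive distribution $u$. The map $(g,u')\mapsto(gu',u')$ has an invertible derivative at $(\mathrm{id},u)$, so it is injective on a neighborhood $N\times U_0$.

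Take $K_0=(1-\varepsilon)u\mathbf 1^{\top}+\varepsilon\,\mathrm{id}$, with $\varepsilon>0$ so small that $K_0\mathcal P\subseteq U_0$. Let $\mathcal A$ be a ball around the identity in $G$, so small that $\mathcal A^{-1}\mathcal A\subseteq N$ and the matrices in $\mathcal AK_0$ have positive entries. Then (7) holds. We have proved:

**Theorem 3** *Let $\mathcal K$ be a smooth family on $k$ states that satisfies the quadrangle condition and contains a channel $K_0$ of rank $k$. Then $\dim\mathcal K\le k-1$. If equality holds, then $\mathcal K\subseteq GK_0$ for a connected Lie subgroup $G\subseteq\mathrm{Aff}$ of dimension $k-1$ whose stabilizers on $K_0\mathcal P$ are discrete. Conversely, every connected Lie subgroup of this dimension with a discrete stabilizer at a positive distribution arises from such a family.*

For binary variables this gives a complete list. We exclude two trivial cases: a single channel, which allows no causal effects, and families whose channels all ignore $e$, which allow no confounding. Any other smooth family has positive dimension and contains a channel $K_0$ of rank 2. If it satisfies the quadrangle condition, Theorem 3 applies with equality.

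In the coordinate $p=P(X=1)$, the group $G$ is generated by a vector field $(\alpha+\beta p)\,\partial_p$. So it consists either of the translations or of the dilations about a point $c$. Writing $p_0(e)=K_0(1\mid e)$, the family has one of the two forms

$$P(X=1\mid e)=p_0(e)+t\qquad\text{or}\qquad P(X=1\mid e)=c+s\,(p_0(e)-c).\tag{8}$$

The parents choose $t$, or $s>0$. The constant $c$ lies outside $U=(\min p_0,\max p_0)$, because the stabilizers are discrete. Conversely, these groups have trivial stabilizers on $U$, so every such family satisfies (7).

Now suppose that $\mathcal E=\{0,1\}$ and that the family contains the noiseless channel $X=E$. We may then take $p_0(e)=e$. No nonzero translation keeps both probabilities in $[0,1]$. A dilation does so only if $c(1-s)\ge0$ and $(1-c)(1-s)\ge0$. For $s\ne1$ this forces $s<1$ and $0\le c\le1$, and so $c\in\{0,1\}$.

The case $c=1$ is the noisy-OR, $P(X=0\mid e)=s(1-e)$. The case $c=0$ is the noisy-AND, $P(X=1\mid e)=se$.

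**Corollary 1** *A nontrivial smooth binary family falls under case (a) of Theorem 2 if and only if it has one of the forms (8), with $c$ outside $(\min p_0,\max p_0)$. If it also contains the noiseless channel, it consists of noisy-OR channels or of noisy-AND channels.*

For example, consider $P(X=1\mid e)=\sigma(t+e)$, where $\sigma$ is the logistic or normal distribution function, $t\in\mathbb R$, and $\mathcal E$ is a finite set of at least two reals. For $e_0\ne e_1$, the curve $(\sigma(t+e_0),\sigma(t+e_1))$ approaches $(0,0)$ and $(1,1)$ without touching the diagonal. The families (8) trace straight lines. So logistic and probit models with unrestricted interactions require experiments on $n-1$ variables.

The list (8) parallels a classical fact about randomized trials: linear and exponential regressions are the ones whose treatment effects survive the omission of a covariate (Gail et al., 1984).

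## 6 FEEDBACK

The proof of Theorem 1 depends on a causal order, whereas the linear theory does not. We now show that the noisy-OR model also remains identifiable in the presence of arbitrary cycles.

**Definition 3** *A* cyclic noisy-OR model with latent confounding *has binary disturbances $E_1^n$ with any positive distribution, and binary links $B_{ij}$ for all $i\ne j$. The links are independent of each other and of the disturbances, with $b_{ij}=P(B_{ij}=1)\in[0,1)$. In experiment $I$, the values $X_I$ are independent fair coins, and the remaining values are the least solution of*

$$X_j=E_j\vee\bigvee_{i\ne j}(B_{ij}\wedge X_i),\qquad j\notin I.\tag{9}$$

The least solution is the equilibrium reached by iterating (9) from zero. It is the final state of an independent cascade (Kempe et al., 2003) with hidden and arbitrarily dependent seeds. No activation times are observed. Feng and Chen (2021) study observational identification of such cascades, mainly for acyclic graphs and particular patterns of confounding.

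Put $\theta_{ij}=-\log(1-b_{ij})$, and $\theta(i,J)=\sum_{j\in J}\theta_{ij}$ for $i\notin J$. Let two models agree on a set $\mathcal I$ of experiments, and write $\delta=\theta'-\theta$. We derive an inequality for $\delta$ from each experiment, and then combine the experiments by inclusion–exclusion.

**Step 1.** Fix an experiment $I$, values $x_I$, and a set $J$ disjoint from $I$. In this step and the next, all probabilities refer to setting $X_I=x_I$. Let $X^J$ be the least solution when, in addition, the variables in $J$ are held at zero. By monotonicity, $X^J\le X$.

The event $X_J=0$ occurs if and only if

$$E_J=0\quad\text{and}\quad B_{ij}\wedge X_i^J=0\ \text{ for all }i\notin J,\ j\in J,$$

and on this event $X=X^J$. Necessity follows from (9) and $X^J\le X$. Conversely, under the displayed conditions $X^J$ solves (9), so $X\le X^J$ by minimality.

The pair $(E_J,X^J)$ is independent of the links into $J$. Hence, for every $x$ with $x_J=0$,

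$$P(X=x)=P(E_J=0,\ X^J=x)\,\exp\Big(-\sum_{i\notin J}\theta(i,J)\,x_i\Big).\tag{10}$$

Rearranging and summing over such $x$ gives

$$\sum_{x:\,x_J=0}P(X=x)\,\exp\Big(\sum_{i\notin J}\theta(i,J)\,x_i\Big)=P(E_J=0).\tag{11}$$

This is a version of the Wald identity for the final size of an epidemic (Ball, 1986).

**Step 2.** Let $I\in\mathcal I$ and $D=V\setminus(I\cup J)$. Write (11) for the second model, and substitute (10) for the first. With $c=P'(E_J=0)/P(E_J=0)$, which does not depend on $x_I$, we obtain

$$c\,\exp\Big(-\sum_{i\in I}\delta(i,J)\,x_i\Big)=\mathbb E\Big[\exp\Big(\sum_{i\in D}\delta(i,J)\,X_i^J\Big)\ \Big|\ E_J=0\Big].$$

As $x_I$ varies, the largest and smallest logarithms of the left side differ by $\sum_{i\in I}|\delta(i,J)|$. The right side averages a function whose largest and smallest logarithms differ by $\sum_{i\in D}|\delta(i,J)|$.

Every value of $X_D^J$ has positive conditional probability, since all links can be off while $E_D$ takes that value. So the average lies strictly between the extremes of the function, unless the function is constant. This is the contraction property of positive averaging (Birkhoff, 1957). We conclude that

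$$\sum_{i\in I}|\delta(i,J)|=0\qquad\text{or}\qquad\sum_{i\in I}|\delta(i,J)|<\sum_{i\in D}|\delta(i,J)|.\tag{12}$$

**Step 3.** We claim that, for every union $S=I_1\cup\dots\cup I_r$ of experiments in $\mathcal I$,

$$\delta(i,V\setminus S)=0\qquad\text{for all }i\in S.\tag{13}$$

For $r=1$ this is (12) with $D=\emptyset$. Let $r\ge2$, and assume the claim for unions of fewer experiments. Put $\eta_i=\delta(i,V\setminus S)$, and $m(A)=\sum_{i\in A}|\eta_i|$ for $A\subseteq S$. Relabel the experiments so that $m(I_1)$ is the largest of the $m(I_t)$. Choose

$$D=(I_2\cap\dots\cap I_r)\setminus I_1,\qquad J=V\setminus(I_1\cup D)=\bigcup_{t=2}^r\big(V\setminus(I_1\cup I_t)\big).$$

For $i\in I_1\cup D$, inclusion–exclusion gives

$$\delta(i,J)=\sum_{\emptyset\ne T\subseteq\{2,\dots,r\}}(-1)^{|T|+1}\ \delta\Big(i,\ V\setminus\Big(I_1\cup\bigcup_{t\in T}I_t\Big)\Big).$$

Such an $i$ belongs to every union in this sum. By the induction hypothesis, only the term $T=\{2,\dots,r\}$ can be nonzero. Thus $|\delta(i,J)|=|\eta_i|$.

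If $m(I_1)>0$, then (12) applied to $I_1$ and $J$ yields

$$m(I_1)<m(D)\le m(I_2)\le m(I_1),$$

a contradiction. So $m(I_1)=0$. By maximality all the $m(I_t)$ vanish, which proves (13).

**Step 4.** Under the pair condition, the union of the experiments that do not contain $j$ is $V\setminus\{j\}$. Then (13) says that $\delta_{ij}=0$ for all $i\ne j$, so all links are identified. Given passive observation, (11) with $I=\emptyset$ yields $P(E_J=0)$ for every $J$. These probabilities determine $P(E_1^n)$ by inclusion–exclusion.

Conversely, suppose that the pair condition fails for $(i,j)$. Take a model with independent fair disturbances and the single link $i\to j$. Compare it with the model without links whose disturbance distribution is the passive distribution of the first model. Every available experiment either contains $j$ or contains neither $i$ nor $j$. In both cases the two models agree. We have therefore shown:

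**Theorem 4** *A set of experiments identifies the link probabilities of every cyclic noisy-OR model with latent confounding if and only if it satisfies the pair condition. Together with passive observation, such a set identifies the entire model.*

## 7 CONCLUSION

For acyclic models with free interactions and arbitrary confounding, the quadrangle condition decides whether small experiments suffice. When it holds, the pair condition identifies the graph and all joint experiments. When it fails for a regular family, nothing short of randomizing all but one variable will do. The linear, additive Gaussian and noisy-OR classes are all on the first side of this divide. Among smooth binary families that contain the noiseless channel, noisy-OR is the only possibility up to exchanging 0 and 1. Its link probabilities are also identified under feedback, on the same condition as in the linear case.

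The results have three limits. First, they assume a positive disturbance distribution. Some assumption of this kind is needed, since a noisy-OR variable with $E_j\equiv1$ reveals nothing about its causes. Second, they concern exact distributions, and we have not bounded sample sizes. Third, the lower bound in Theorem 2 uses an interaction among all the parents and a confounder shared by all of them. Classes that also restrict these features, such as that of Kekić et al. (2025), may be identifiable for other reasons. Whether Theorem 4 extends to models that have both feedback and interacting causes remains open.
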